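\documentclass[reprint,aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Universal Victory Margins on Every Map:\\ Five Factors for Two Candidates, Infinitely Many for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Victory margins, divided by turnout and scaled by their mean, have been reported to follow one universal law from polling booths up to constituencies. Large electoral units are assembled from small ones, and their boundaries are redrawn. We therefore ask whether a single electorate can obey this law exactly in every possible district. We work in the limit of large turnout, with a fixed density of voters. With two candidates, the law holds in every district if and only if the local lead is, up to an overall sign, a linear function of five rotationally symmetric random factors with an explicit distribution. If a two-candidate electorate is statistically homogeneous, the law for nearly circular convex districts of one size already reduces it to a uniform swing and two plane waves. With any number of candidates, the law in every district allows the mean margin at most four directions of positive curvature at almost every composition of a district, and margins can tighten from booth to nation only through long-range order. With three candidates, however, we construct electorates with infinitely many factors that obey the law, with the same mean, in every district.
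\end{abstract}

\maketitle

Every election is counted at several scales at once. Ballots are tallied in polling booths, booths are added up into constituencies, and from time to time the same voters are regrouped under new boundaries. In statistical physics, a law that is claimed at all scales must pass a test of consistency: it has to reproduce itself when small blocks are merged into large ones. Such a test often says more about a system than the law does at any one scale. It is natural to apply it to elections.

Regularities in election data have long been sought in the votes received by candidates \cite{costa,fortunato} and in spatial correlations, which decay remarkably slowly \cite{borghesi,fernandez}. More recently, margins in two-way contests were found to be tighter in larger countries \cite{devauchelle}. Pal, Kumar, and Santhanam \cite{pal} studied the specific margin $\mu=M/T$, the ratio of the victory margin to the turnout. In their Random Voting Model (RVM), three candidates receive independent uniform weights, and at large turnout $\mu$ has the density
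\begin{equation}
P(\mu)=\frac{(1-\mu)(5+7\mu)}{(1+\mu)^2(1+2\mu)^2},\qquad 0<\mu<1.
\label{eq:P}
\end{equation}
The corresponding distribution $F(x)$ of $x=\mu/\av{\mu}$ describes data from 32 countries, and describes Indian elections from booths to parliamentary constituencies \cite{pal2}. The RVM, however, draws fresh weights at each scale, so its booths do not add up to its constituencies. To our knowledge, it has not been asked which electorates can obey the law however their districts are drawn.

In this Letter, we determine all such electorates with two candidates, obtain restrictions that hold for any number of candidates, and show that a third candidate changes the answer. No model of voter behavior is assumed. The two-candidate case rests on a classical idea: if all linear combinations of some random variables of finite variance share one symmetric distribution up to scale, then the variables are a linear image of a rotationally symmetric vector. The projections of such vectors were characterized by Schoenberg \cite{schoenberg} and Eaton \cite{eaton}; see Ref.~\cite{schwarz} for uniform projections. We show that districts supply enough combinations for this idea to apply, even nearly circular ones if the electorate is homogeneous. With three or more candidates the margin is no longer the modulus of a linear statistic, and different arguments are needed.

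Our setting is as follows. Voters are spread with a fixed unit density over the unit square. An \emph{electorate} with $c\ge2$ candidates is a jointly measurable random field of local vote shares $p_j(\br)\ge0$, with $\sum_{j=1}^c p_j(\br)=1$. One realization is one election, and $\av{\cdot}$ is the average over elections. A \emph{district} is a measurable set $A$ of positive area $|A|$, which plays the role of its turnout. Candidate $j$ receives $v_j(A)=\int_Ap_j$ votes there. The margin $M(A)$ is the difference between the two largest $v_j(A)$, and $\mu(A)=M(A)/|A|$. Let $\mu_*$ have the density in Eq.~\eqref{eq:P}. We say that $A$ \emph{obeys the law} if
\begin{equation}
\mu(A)\eqd\lambda(A)\,\mu_*
\label{eq:law}
\end{equation}
for some constant $\lambda(A)\ge0$. Thus its scaled margin has the distribution $F$, or else $A$ is always tied. The mean margin may vary freely between districts. In a translation-invariant ensemble, Eq.~\eqref{eq:law} also describes the margins pooled over the translates of $A$.

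We begin with two candidates. We name them by a coin toss, which affects no margin and makes the local lead $\xi=p_1-p_2$ symmetric under $\xi\to-\xi$. Let $s_1^2\ge s_2^2\ge\dots$ be the eigenvalues of the kernel $\av{\xi(\br)\xi(\br')}$. The $s_i$ are the amplitudes of the principal components, and we call the number of nonzero $s_i$ the \emph{number of factors}.

On one fixed map this number is unrestricted. Take equal booths with leads $Y_0,Y_1,-Y_1,\dots,Y_n,-Y_n$, where the $Y_i$ are independent copies of $\pm\mu_*$. Every booth obeys the law, and so does the constituency that they form. But moving one boundary can spoil the cancellation. To state what survives redistricting, let $\bU$ be uniform on the unit sphere of $\mathbb R^5$. Let $R$ be independent of $\bU$, equal to $1$ with probability $1/9$, and distributed on $(0,1)$ with the density
\begin{equation}
\rho(u)=\frac{12u(1+8u)}{(1+2u)^4}-\frac{8u(1+4u)}{3(1+u)^4},
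\label{eq:R}
\end{equation}
which carries the remaining mass $8/9$.

\emph{Theorem 1}.---A two-candidate electorate obeys the law in every district if and only if, as a random element of $L^2$,
\begin{equation}
\xi(\br)\eqd R\,\bU\cdot\bm\phi(\br)
\label{eq:five}
\end{equation}
for a nonrandom measurable map $\bm\phi$ into the closed unit ball of $\mathbb R^5$. Hence five factors are possible and six are not. Moreover, suppose only that in every district with $\av{\mu}>0$ the cumulative distribution of $\mu/\av{\mu}$ is uniformly within $\delta$ of that of $F$. Then $s_6\le C\delta^{\alpha}$, where $C,\alpha>0$ are absolute constants.

All proofs are in the Supplemental Material; for this one see Secs.~S1--S4. The number five can be traced to the frequency of landslides. Integrating Eq.~\eqref{eq:P} gives
\begin{equation}
S(u)\equiv\Pr[\mu_*>u]=\frac{(1-u)^2}{(1+u)(1+2u)}\ge\frac{(1-u)^2}{6}.
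\label{eq:S}
\end{equation}
A district therefore comes within a fraction $\epsilon$ of its largest possible margin with probability of order $\epsilon^2$. With $d$ rotationally symmetric factors, this requires the factor vector to point into a spherical cap of measure of order $\epsilon^{(d-1)/2}$. The two rates are compatible only for $d\le5$.

One might suspect that this rigidity is caused by contorted districts, or only by the extreme tail of $F$. For homogeneous electorates neither is the case. Call a two-candidate electorate on the whole plane \emph{homogeneous} if $\av{\xi(\br)\xi(\br')}=\Gamma(\br-\br')$ with $\Gamma$ continuous. Fix two concentric closed discs $B'\subsetneq B$, whose radii may be as close as we like. A \emph{nearly circular} district is a convex polygon $A$ with $B'\subset A\subset B$.

\emph{Theorem 2}.---If a homogeneous two-candidate electorate obeys the law in every nearly circular district, then it does so in every bounded district. Its lead then has the finite-dimensional distributions of
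\begin{equation}
R\Big[a_0U_1+\sum_{l=1}^{2}a_l\big(U_{2l}\cos\bq_l\!\cdot\!\br+U_{2l+1}\sin\bq_l\!\cdot\!\br\big)\Big]
\label{eq:waves}
\end{equation}
for some wave vectors $\bq_1,\bq_2$ and constants with $a_0^2+a_1^2+a_2^2\le1$. Suppose instead only that $\av{\mu^4}/\av{\mu^2}^2$ and $\av{\mu^6}/\av{\mu^2}^3$ take their RVM values in every nearly circular district where they are defined. Then $\Gamma$ is a linear combination of at most $32$ functions $e^{i\bq\cdot\br}$.

Thus small deformations of one boundary determine the form of the electorate at all scales (Sec.~S5). Two moment ratios already prevent $\Gamma$ from having a limit at large distance, unless it is constant. The electorate in Eq.~\eqref{eq:waves} does allow large districts to be more competitive than small ones. For nonzero wave vectors, $\lambda$ tends to $(a_0^2+a_1^2+a_2^2)^{1/2}$ on small discs and to $|a_0|$ on large discs. This tightening is produced by a few modes that extend across the whole territory.

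We next ask how margins can tighten when the number of candidates is arbitrary. Fix districts $A_1,\dots,A_n$, and for $a\in(0,\infty)^n$ let $M(a)$ be the margin obtained when the votes of $A_i$ are counted with weight $a_i$. The vector $a$ is the composition of a blended district. Merging two blends reduces the mean margin by $\av{M(a)}+\av{M(a')}-\av{M(a+a')}$. Positive eigenvalues of the Hessian of $\av{M(a)}$ therefore count the directions in which merging tightens the race. For comparison, $n$ independent standard Gaussian leads would give $\av{M(a)}\propto|a|$, with $n-1$ such directions.

A second measure compares booths with the nation. Divide the square into $N$ booths of equal area, and let $\bm\eta_i$ be the vector of vote shares in booth $i$ minus the national one. The \emph{susceptibility} $\chi$ is the largest eigenvalue of the $N\times N$ matrix $\av{\bm\eta_i\cdot\bm\eta_l}$. It stays bounded as $N$ grows if these correlations are uniformly summable. We speak of \emph{long-range order} when $\chi$ is of order $N$; this includes permanent regional leanings.

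\emph{Theorem 3}.---Let the number of candidates be any $c\ge2$.

(a) If every district obeys the law, then for any $A_1,\dots,A_n$ and almost every $a$, the Hessian of $\av{M(a)}$ has at most four positive and at most $c-2$ negative eigenvalues. Four positive eigenvalues are attained for every $c$.

(b) Suppose that every union of booths obeys the law. If each booth has mean specific margin at least $\bar\mu>0$, and the nation has mean specific margin at most $(1-\Delta)\bar\mu$ with $0<\Delta\le1$, then
\begin{equation}
\chi\ge\frac{\bar\mu^2\Delta^4}{192\,c}\,N.
\label{eq:chi}
\end{equation}

Both parts use the fact that a candidate's lead over the strongest rival is a concave function of the votes (Sec.~S6). If the same candidate wins two districts by a landslide, the merged district is a landslide too. Under Eq.~\eqref{eq:law}, a large possible margin forces a large mean margin, and Eq.~\eqref{eq:S} makes landslides frequent enough that they must coincide. Part (a) recovers the threshold of Theorem 1 for every $c$: merging can tighten the race to second order in every direction among the blends of five populations, but not of six.

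Theorem 3 restricts the mean margin. It leaves open whether the electorate itself must have few factors, and with three candidates it need not. Let $D\in(0,1)$ have the density $-uP'(u)$, put $w=D(1-D)/6$, and, given $D$, let $t$ be uniform on $[w-D,w+D]$.

\emph{Theorem 4}.---Let $\zeta(\br)$ be any jointly measurable random field with $|\zeta|\le1$, independent of $(D,t)$, and let $\bar\zeta(A)$ be its average over $A$. There is a three-candidate electorate in which
\begin{equation}
\mu(A)=\operatorname{dist}\big(t+w\bar\zeta(A),\,2D\mathbb Z\big)\eqd\mu_*
\label{eq:zigzag}
\end{equation}
for every district $A$. If $\zeta$ has infinitely many factors, then so does the lead $p_1-p_2$.

The construction exploits the identity of the runner-up (Sec.~S7). As opinion shifts steadily, a two-candidate margin can turn only once, upward, when the winner changes. A third candidate also lets it turn downward, when the runner-up changes. The two turns make a triangle wave, and shifting a uniformly distributed phase does not change the distribution of its value. Local fluctuations thus move individual margins and leave no trace in their statistics. The third candidate needs to receive votes in only a fraction $(1-2\av{\mu_*})/6\approx0.10$ of the elections.

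In summary, the universal margin law can hold on every electoral map, but it then constrains the geography of the vote. With two candidates it allows exactly the five-factor electorates of Eq.~\eqref{eq:five}. With three candidates it allows infinitely many factors, although for any number of candidates a fixed tightening from booth to nation requires long-range order. Apart from the estimate of $s_6$, these conclusions concern exact identities, and they do not contradict an approximate collapse of pooled data on the maps actually in use. They suggest regrouping booth-level returns into new districts as a stricter test of universality. We have not classified all solutions with three or more candidates, nor treated a turnout density that fluctuates between elections.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
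\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\large Supplemental Material for ``Universal Victory Margins on Every Map''}
\end{center}

Sections S1--S3 prepare three tools. Sections S4--S7 prove Theorems 1--4 in order.

\section{Districts and Their Blends}

For a bounded measurable $f\ge0$ on the square, put $v_j(f)=\int fp_j$, and let $M(f)$ be the difference between the two largest $v_j(f)$. We use the standard approximation of fractional weights by sets.

\medskip\noindent\textbf{Lemma 1.} \emph{If $0\le f\le1$, there are nonrandom sets $A_m$ such that $M(A_m)\to M(f)$ in every realization. If every district obeys the law, then $M(f)\eqd h\mu_*$ with $h=\av{M(f)}/\av{\mu_*}$ for every bounded $f\ge0$.}

\medskip\noindent\emph{Proof.} In each dyadic square $J$ of side $2^{-m}$, take a vertical strip of area $\int_Jf$. Let $A_m$ be the union of these strips. Then $\int_{A_m}g=\int fg$ whenever $g$ is constant on each $J$. Dyadic step functions are dense in $L^1$, so $\int_{A_m}g\to\int fg$ for every integrable $g$. Taking $g=p_j$ proves the first claim.

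If $M(A_m)\eqd h_m\mu_*$, then $h_m=\av{M(A_m)}/\av{\mu_*}\to h$ by bounded convergence, and hence $M(f)\eqd h\mu_*$. Multiplying $f$ by a constant removes the restriction $f\le1$. \hfill$\square$

\section{Computing the Radial Distribution}

We check that Eq.~\eqref{eq:R} defines a probability law and that
\begin{equation}
|R\,\bU\cdot\be|\eqd|\be|\,\mu_*\qquad\text{for all }\be\in\mathbb R^5.
\label{eq:proj}
\end{equation}
In partial fractions, $P(u)=9(1+2u)^{-2}-4(1+u)^{-2}$. Therefore
\begin{equation}
-P'(u)=\frac{36}{(1+2u)^3}-\frac{8}{(1+u)^3},\qquad
P''(u)=\frac{216}{(1+2u)^4}-\frac{24}{(1+u)^4}.
\label{eq:der}
\end{equation}
Both are positive on $[0,1]$, because $(1+2u)/(1+u)\le3/2$ there. Also $P(1)=0$ and $P'(1)=-1/3$. The function in Eq.~\eqref{eq:R} is
\begin{equation}
\rho(u)=\frac{u^2P''(u)-uP'(u)}{3}=\frac{u^3}{3}\,\frac{d}{du}\frac{P'(u)}{u}.
\end{equation}
It is positive on $(0,1)$, and integration by parts gives $\int_0^1\rho=[P'(1)+3]/3=8/9$.

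The density of $|U_1|$ is $\frac32(1-u^2)$ on $[0,1]$. Hence $R|U_1|$ has the density $\widetilde P(u)=\frac32\av{R^{-3}(R^2-u^2)_+}$. For $0<u<1$,
\begin{equation}
\widetilde P'(u)=-3u\,\av{R^{-3}\mathbf 1_{R>u}}
=-3u\left[\frac19+\frac13\left(P'(1)-\frac{P'(u)}{u}\right)\right]=P'(u).
\end{equation}
Since $\widetilde P(1)=P(1)=0$, we have $\widetilde P=P$. Rotational symmetry now gives Eq.~\eqref{eq:proj}.

\section{Moments and the Number of Factors}

Write $m_k=\av{\mu_*^k}$ and $\kappa_k=m_{2k}/m_2^k$. For a bounded random variable $Y$, define
\begin{equation}
Q_k(Y)=\av{Y^{2k}}-\kappa_k\av{Y^2}^k.
\end{equation}
This is a homogeneous polynomial of degree $2k$ in $Y$. Bounded distributions are determined by their moments. Hence $Q_k(Y)=0$ for all $k$ if and only if $|Y|\eqd\lambda\mu_*$, where $\lambda^2=\av{Y^2}/m_2$.

\medskip\noindent\textbf{Lemma 2.} \emph{There are absolute constants $K$ and $\gamma>0$ such that the following holds for every real linear space $V$ of bounded random variables, identified when they agree almost surely.}

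\emph{(a) If $\dim V\ge6$, then $|Q_k(Y)|\ge\gamma$ for some $k\le K$ and some $Y\in V$ with $\av{Y^2}=1$.}

\emph{(b) If $Q_2$ and $Q_3$ vanish on $V$, then $\dim V\le32$.}

\medskip\noindent\emph{Proof.} Let $\bZ=(Z_1,\dots,Z_d)$ be orthonormal elements of $V$. An overline denotes the uniform average over unit vectors $\be\in\mathbb R^d$. For a fixed vector $\mathbf z$ we have $\overline{(\be\cdot\mathbf z)^{2k}}=|\mathbf z|^{2k}/b_k$, where $b_k=\prod_{i=0}^{k-1}\frac{d+2i}{1+2i}$. Consequently
\begin{equation}
\av{|\bZ|^{2k}}=b_k\left[\kappa_k+\overline{Q_k(\be\cdot\bZ)}\right].
\label{eq:radial}
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\av{|\bZ|^{2k}}^2\le\av{|\bZ|^{2k-2}}\,\av{|\bZ|^{2k+2}}.
\label{eq:CS}
\end{equation}

(a) Take $d=6$, so that $b_k\asymp k^{5/2}$. Since $(1-u)^2/6\le S(u)\le(1-u)^2$, we have $m_{2k}=2k\int_0^1u^{2k-1}S(u)\,du\asymp k^{-2}$. Thus $b_km_{2k}\asymp k^{1/2}$. An unbounded log-convex sequence grows at least exponentially, so this sequence is not log-convex. Neither is $b_k\kappa_k$, which differs from it by a geometric factor. There is therefore a $k_0\ge1$ with
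\begin{equation}
(b_{k_0}\kappa_{k_0})^2>(b_{k_0-1}\kappa_{k_0-1})(b_{k_0+1}\kappa_{k_0+1}).
\end{equation}
Put $K=k_0+1$, and choose $\gamma>0$ so that this strict inequality survives any change of the three $\kappa$'s by at most $\gamma$. If (a) failed, Eq.~\eqref{eq:radial} would contradict Eq.~\eqref{eq:CS}.

(b) Equations \eqref{eq:radial} and \eqref{eq:CS} with $k=2$ give
\begin{equation}
\frac{m_2m_6}{m_4^2}\ge\frac53\cdot\frac{d+2}{d+4}.
\label{eq:ratio}
\end{equation}
Integrating $S(u)=\frac12-\frac4{1+u}+\frac{9}{2(1+2u)}$ against powers of $u$, we find
\begin{align}
m_2&=-3+8\ln2-\tfrac94\ln3=0.07329979\ldots,\nonumber\\
m_4&=-\tfrac{59}{6}+16\ln2-\tfrac98\ln3=0.02108273\ldots,\\
m_6&=-\tfrac{1293}{80}+24\ln2-\tfrac{27}{64}\ln3=0.00955527\ldots.\nonumber
\end{align}
The left side of Eq.~\eqref{eq:ratio} is less than $1.5758$. For $d=33$ the right side is $175/111>1.5765$. \hfill$\square$

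\section{Two Candidates and Arbitrary Districts}

If Eq.~\eqref{eq:five} holds, then $\mu(A)\eqd|R\,\bU\cdot\bar{\bm\phi}(A)|$, where $\bar{\bm\phi}(A)$ is the average of $\bm\phi$ over $A$. Every district then obeys the law by Eq.~\eqref{eq:proj}. Choosing $\bm\phi$ with five linearly independent components gives five factors. We now prove the estimate of $s_6$ and deduce the converse from it.

\subsection{Approximate Universality}

Define $Lf=\int f\xi$, so that $M(f)=|Lf|$ for $f\ge0$. This is a Hilbert--Schmidt operator from $L^2$ of the square to the square-integrable random variables. Its adjoint is $(L^*Y)(\br)=\av{\xi(\br)Y}$, and its singular values are the $s_i\le1$. Below, $C_k$ and $C_k'$ depend only on $k$.

Let $A$ be a district and put $\lambda=\av{\mu(A)}/\av{\mu_*}$. Since $\av{\mu_*}=0.199\ldots$, both $\mu(A)$ and $\lambda\mu_*$ lie in $[0,6]$. By hypothesis their cumulative distributions differ by at most $\delta$; this is trivially so if $\lambda=0$. Their moments of order $2k$ thus differ by at most $6^{2k}\delta$. As $Q_k(\lambda\mu_*)=0$ and $|A|\le1$, we obtain $|Q_k(L\mathbf 1_A)|\le C_k\delta$. By the first part of Lemma 1,
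\begin{equation}
|Q_k(Lf)|\le C_k\delta\qquad\text{whenever }0\le f\le1.
\end{equation}
Now let $|g|\le1$. The function $y\mapsto Q_k\big(L(1+yg)/2\big)$ is a polynomial of degree at most $2k$, bounded by $C_k\delta$ on $[-1,1]$. Its coefficient of $y^{2k}$ is $4^{-k}Q_k(Lg)$. All norms on the space of such polynomials are equivalent. Hence, by homogeneity,
\begin{equation}
|Q_k(Lg)|\le C_k'\,\delta\,\|g\|_\infty^{2k}\qquad\text{for every bounded }g.
\label{eq:signed}
\end{equation}

Suppose that $s_6>0$, and let $V$ be spanned by six leading eigenvectors of $LL^*$. Any $Y\in V$ with $\av{Y^2}=1$ equals $LL^*Y'$ for some $Y'\in V$ with $\av{Y'^2}^{1/2}\le s_6^{-2}$. Since $|\xi|\le1$, the function $g=L^*Y'$ satisfies $\|g\|_\infty\le s_6^{-2}$. In particular $Y=Lg$ is bounded. Lemma 2(a) and Eq.~\eqref{eq:signed} give
\begin{equation}
\gamma\le\big(\max_{k\le K}C_k'\big)\,\delta\,s_6^{-4K}.
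\end{equation}
This is the claimed estimate, with $\alpha=1/(4K)$.

\subsection{Exact Universality}

If $\delta=0$, then $s_6=0$, so $L$ has rank $d\le5$. Its singular value decomposition gives $\xi(\br)=\bm\phi(\br)\cdot\bZ$ almost everywhere, almost surely. Here $\bm\phi$ is nonrandom, and $Z_1,\dots,Z_d$ are orthogonal eigenvectors of $LL^*$ with nonzero eigenvalues, normalized by $\av{Z_i^2}=m_2$.

As above, each $\be\cdot\bZ$ has the form $Lg$ with $g$ bounded. It is symmetric because $\xi$ is, and Eq.~\eqref{eq:signed} shows that $|\be\cdot\bZ|\eqd|\be|\mu_*$. A random vector is determined in law by its one-dimensional projections. By Eq.~\eqref{eq:proj}, $\bZ$ is therefore distributed as the first $d$ coordinates of $R\,\bU$. Finally, $|\bm\phi(\br)|$ is the essential supremum of $|\bm\phi(\br)\cdot\bZ|$, so it is at most $1$ almost everywhere. Padding $\bm\phi$ with zeros gives Eq.~\eqref{eq:five} and completes the proof of Theorem 1.

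\section{Two Candidates and Nearly Circular Districts}

Let $V$ be the real linear span of the variables $\xi(\br)$ with $\br$ on the circle $\partial B$. We first transfer the law from districts to $V$, and then show that $V$ contains the whole field.

\subsection{Cutting Corners}

Fix $k\ge2$ such that $Q_k(\int_A\xi)=0$ for all nearly circular $A$. Under the first hypothesis of Theorem 2 this holds for every $k$, and under the second for $k=2,3$. Let $\Phi_k$ be the symmetric $2k$-linear form with $\Phi_k(Y,\dots,Y)=Q_k(Y)$. It is continuous under mean-square convergence of uniformly bounded variables.

Take distinct points $\br_1,\dots,\br_{2k}$ on $\partial B$. Choose an inscribed convex polygon $A_0\supset B'$ that has them among its vertices. At each $\br_i$ cut off a corner triangle $\tau_i$, so small that the triangles are disjoint and miss $B'$. Removing any subset of the triangles from $A_0$ leaves a nearly circular district. With $Y_0=\int_{A_0}\xi$ and $Y_i=\int_{\tau_i}\xi$, the polarization identity gives
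\begin{equation}
(2k)!\,\Phi_k(Y_1,\dots,Y_{2k})=\sum_{I\subset\{1,\dots,2k\}}(-1)^{|I|}\,Q_k\Big(Y_0-\sum_{i\in I}Y_i\Big)=0.
\end{equation}
Since $\Gamma$ is continuous, $\xi$ is continuous in mean square. As the triangles shrink, $Y_i/|\tau_i|\to\xi(\br_i)$ in mean square, and so $\Phi_k(\xi(\br_1),\dots,\xi(\br_{2k}))=0$. By continuity this also holds when some of the points coincide. By multilinearity, $Q_k$ vanishes on $V$. Lemma 2 now gives $\dim V\le5$ under the first hypothesis, and $\dim V\le32$ under the second.

\subsection{From One Circle to the Plane}

Plane waves with distinct wave vectors $\bq_1,\dots,\bq_n$ are linearly independent on $\partial B$. To see this, translate and rescale so that $\partial B$ is the circle $|z|=1$ in $\mathbb C$, and regard $\bq_l$ as a complex number $q_l$. A linear relation reads
\begin{equation}
\sum_l\beta_l\exp\!\big[\tfrac i2(\bar q_lz+q_l/z)\big]=0,
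\end{equation}
and it extends analytically to all $z\ne0$. Let $z\to\infty$ along a ray on which the real parts of the $i\bar q_lz$ are distinct. Among the terms with $\beta_l\ne0$, one would dominate all the others. Hence every $\beta_l$ is zero.

By Bochner's theorem, $\Gamma(\br)=\int e^{i\bq\cdot\br}\nu(d\bq)$ for a finite symmetric measure $\nu$, so that
\begin{equation}
\Big\langle\Big|\sum_m\beta_m\xi(\br_m)\Big|^2\Big\rangle=\int\Big|\sum_m\beta_me^{i\bq\cdot\br_m}\Big|^2\nu(d\bq).
\label{eq:iso}
\end{equation}
Let $\bq_1,\dots,\bq_n$ be distinct points in the support of $\nu$. By the independence just proved, there are $\br_1,\dots,\br_n\in\partial B$ for which the matrix $(e^{i\bq_l\cdot\br_m})$ is invertible. If $\sum_m\beta_m\xi(\br_m)=0$, the continuous integrand in Eq.~\eqref{eq:iso} vanishes at every $\bq_l$, and so $\beta=0$. Thus $n\le\dim V$. It follows that $\nu$ consists of at most $\dim V$ atoms, which proves the last assertion of Theorem 2.

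Now assume the first hypothesis. By Eq.~\eqref{eq:iso}, the dimension of the span of all the $\xi(\br)$, $\br\in\mathbb R^2$, is at most the number of atoms. This span therefore equals $V$. It contains $\int_A\xi$ for every bounded $A$, since by Fubini's theorem this integral is orthogonal to every variable orthogonal to $V$. All $Q_k$ vanish on $V$, so every bounded district obeys the law.

Moreover, each $Y\in V$ is symmetric and has $|Y|\eqd(\av{Y^2}/m_2)^{1/2}\mu_*$. The finite-dimensional distributions of $\xi$ are thus determined by $\Gamma$. A symmetric set of at most five points lies in a set $\{0,\pm\bq_1,\pm\bq_2\}$, so
\begin{equation}
\Gamma(\br)=m_2\left(a_0^2+a_1^2\cos\bq_1\!\cdot\!\br+a_2^2\cos\bq_2\!\cdot\!\br\right).
\end{equation}
The field in Eq.~\eqref{eq:waves} has this correlation function. By Eq.~\eqref{eq:proj}, its linear combinations have the same distributions as those of $\xi$. The bound $|\xi|\le1$ gives $a_0^2+a_1^2+a_2^2\le1$. This proves Theorem 2.

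\section{Mean Margins for Any Number of Candidates}

For a vector $v$ of votes or of vote shares, let
\begin{equation}
G_j(v)=\min_{l\ne j}\,(v_j-v_l).
\end{equation}
Each $G_j$ is concave, and the margin is $\max_jG_j$. In particular, the margin is $\sqrt2$-Lipschitz in the Euclidean norm of $v$.

\subsection{Curvature of the Mean Margin}

The votes $v_j(a)=\sum_ia_iv_j(A_i)$ are linear in $a$, with bounded random coefficients. Write $G_j(a)$ for $G_j(v(a))$, and put $h(a)=\av{M(a)}/\av{\mu_*}$. By Lemma 1, $M(a)\eqd h(a)\mu_*$. Applying this at rational $a$ and using continuity, we find that almost surely
\begin{equation}
G_j(a)\le M(a)\le h(a)\qquad\text{for all $j$ and all }a\in(0,\infty)^n.
\label{eq:ceiling}
\end{equation}
The margin is twice the largest vote minus the sum of the two largest votes. Both of these are convex in $a$, so $h$ is a difference of convex functions. Alexandrov's theorem \cite{evans} states that a convex function has a second-order Taylor expansion at almost every point. The Hessian $H$ of $h$ is understood in this sense.

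\emph{Positive eigenvalues.} Let $W\subset\mathbb R^n$ be a five-dimensional subspace with a rational basis, let $O\subset(0,\infty)^n$ be an open ball with rational center and radius, and let $\ell$ be a positive integer. Let $E$ be the set of $a\in O$ such that
\begin{equation}
h(a)+h(a')-2h\Big(\frac{a+a'}2\Big)\ge\frac{|a-a'|^2}{\ell}\qquad\text{for all }a'\in O\cap(a+W).
\label{eq:midpoint}
\end{equation}
This set is relatively closed in $O$. At a point with a Taylor expansion, the left side is $\frac14y\cdot Hy+o(|y|^2)$, where $y=a'-a$. Hence every point at which $H$ has at least five positive eigenvalues belongs to one of the countably many sets $E$. It suffices to show that each has volume $|E|=0$.

For $\epsilon>0$ define the random sets $E_j=\{a\in E:\ G_j(a)\ge h(a)-\epsilon\}$. If $a,a'\in E_j$, then Eq.~\eqref{eq:ceiling} and concavity give
\begin{equation}
2h\Big(\frac{a+a'}2\Big)\ge2G_j\Big(\frac{a+a'}2\Big)\ge G_j(a)+G_j(a')\ge h(a)+h(a')-2\epsilon.
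\end{equation}
By Eq.~\eqref{eq:midpoint}, every slice of $E_j$ parallel to $W$ has diameter at most $\sqrt{2\ell\epsilon}$. Hence $|E_j|\le C_0\epsilon^{5/2}$ almost surely, with a nonrandom $C_0$ independent of $\epsilon$.

On the other hand, let $h_0>0$ be an upper bound for $h$ on $O$. For $\epsilon<h_0$ and $a\in O$, Eq.~\eqref{eq:S} gives $\Pr[M(a)\ge h(a)-\epsilon]\ge\epsilon^2/(6h_0^2)$. Integrating over $E$, we obtain
\begin{equation}
\frac{|E|\,\epsilon^2}{6h_0^2}\le\sum_{j=1}^c\av{|E_j|}\le c\,C_0\,\epsilon^{5/2}.
\end{equation}
Letting $\epsilon\to0$ shows that $|E|=0$.

\emph{Negative eigenvalues.} Fix a point $a$ with a Taylor expansion. The law of the matrix $(v_j(A_i))$ has compact support, and Eq.~\eqref{eq:ceiling} holds for every matrix in that support. The essential supremum of $M(a)$ is $h(a)$, so some matrix in the support has $G_j(a)=h(a)$ for some $j$. For this matrix, let $W'$ be the space of $y$ for which the $c-1$ numbers $v_l(y)$, $l\ne j$, are equal. Its codimension is at most $c-2$. On $a+W'$ the function $G_j$ is affine, lies below $h$, and touches $h$ at $a$. Hence $H$ is nonnegative on $W'$, and it has at most $c-2$ negative eigenvalues.

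\emph{Sharpness.} Divide the square into five districts of equal area. In Eq.~\eqref{eq:five}, let $\bm\phi$ be the $i$-th coordinate vector on $A_i$, and give any further candidates no votes. Then $h(a)=|a|/5$, whose Hessian has four positive eigenvalues everywhere on $(0,\infty)^5$. This proves Theorem 3(a).

\subsection{Tightening and Long-Range Order}

Put $\mu_0=(1-\Delta/2)\bar\mu/\av{\mu_*}$. Every booth has $\lambda\ge\bar\mu/\av{\mu_*}$. By Eq.~\eqref{eq:S}, its specific margin exceeds $\mu_0$ with probability at least $\Delta^2/24$. Hence, for some candidate $j$, the expected number of booths that $j$ wins by a specific margin above $\mu_0$ is at least $N\Delta^2/(24c)$. There are finitely many sets of booths. So there is a nonrandom set $I$ with
\begin{equation}
|I|\ge\frac{N\Delta^2}{24c}
\label{eq:I}
\end{equation}
such that, with positive probability, $j$ wins every booth of $I$ by more than $\mu_0$.

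Let $A$ be the union of these booths. On that event $\mu(A)>\mu_0$, by the concavity of $G_j$. Since $A$ obeys the law and $\mu_*\le1$, we have $\lambda(A)>\mu_0$, that is, $\av{\mu(A)}>(1-\Delta/2)\bar\mu$. This exceeds the national mean by at least $\bar\mu\Delta/2$. The share vector of $A$ differs from the national one by $|I|^{-1}\sum_{i\in I}\bm\eta_i$. The Lipschitz bound therefore gives
\begin{equation}
\frac{\bar\mu^2\Delta^2}{4}\le\frac{2}{|I|^2}\sum_{i,l\in I}\av{\bm\eta_i\cdot\bm\eta_l}\le\frac{2\chi}{|I|}.
\end{equation}
Together with Eq.~\eqref{eq:I}, this is Eq.~\eqref{eq:chi}, and Theorem 3(b) follows.

\section{Three Candidates with Arbitrary Local Fluctuations}

By Eq.~\eqref{eq:der} and $P(1)=0$, the function $-uP'(u)$ is a probability density on $(0,1)$. A variable that is uniform on $[0,D]$ given $D$ has the density
\begin{equation}
\int_\mu^1\frac1u\,[-uP'(u)]\,du=P(\mu).
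\label{eq:khinchine}
\end{equation}
This is Khinchine's representation of a decreasing density \cite{feller}. In particular, $\av D=2\av{\mu_*}$.

Put $\theta(\br)=t+w\zeta(\br)$ and $b=(1-D)/3$, and define
\begin{equation}
(p_1,p_2,p_3)=
\begin{cases}
\left(\dfrac{1+\theta}2,\ \dfrac{1-\theta}2,\ 0\right), & \text{if } t\le D-w,\\[8pt]
\big(b+D,\ b+(\theta-D),\ b-(\theta-D)\big), & \text{if } t>D-w.
\end{cases}
\end{equation}
The shares sum to one, and the same case applies throughout the territory. In each case the shares are affine in $\theta$. Those of a district are thus obtained by replacing $\theta$ with $\bar\theta=t+w\bar\zeta(A)$.

In the first case $|t|\le D-w$, so $|\theta|\le D<1$. The shares are nonnegative and $\mu(A)=|\bar\theta|$. In the second case $|\theta-D|\le2w=Db\le\min(b,D)$. The shares are again nonnegative, candidate 1 has the largest, and $\mu(A)=D-|\bar\theta-D|$. In both cases $\mu(A)=\operatorname{dist}(\bar\theta,2D\mathbb Z)$.

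Given $D$ and $\zeta$, the variable $\bar\theta$ is uniform on an interval of length $2D$, which is one period of this distance function. Hence $\mu(A)$ is conditionally uniform on $[0,D]$, and Eq.~\eqref{eq:khinchine} gives $\mu(A)\eqd\mu_*$. The second case occurs with probability $\av{w/D}=(1-2\av{\mu_*})/6$.

Finally, subtract from $p_1-p_2$ and from $\zeta$ their averages over the square. The first difference is $\pm w$ times the second, with the sign determined by the case. Their correlation kernels are therefore proportional, with the positive factor $\av{w^2}$. Subtracting the average changes the number of factors by at most one. Thus $p_1-p_2$ has infinitely many factors whenever $\zeta$ does, and Theorem 4 is proved.

\end{document}
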